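\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage[toc,page]{appendix}

\title{Fundamental Limits of Variable-to-Fixed Length Coding of Memoryless Sources with Non-Proper Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Hs}{\mathsf{H}}

\begin{document}
\maketitle

\begin{abstract}
Variable-to-fixed (V-F) length coding of memoryless sources over a fixed finite alphabet is studied for arbitrary dictionaries of size $M$, with no prefix condition and no limit on the encoder's look-ahead. Performance is measured by the \emph{loss}, the long-run number of bits wasted per segment. We construct a dictionary in which the position of a cut inside a run passes unused information from one segment to the next. For a known source of entropy at least $M^{-\beta}$, with $\beta<1$ fixed, its loss is bounded by a constant independent of the source and of $M$. On some of these sources, every proper dictionary wastes a constant fraction of its output. For $\beta<1/2$, we show that a Kraft inequality characterizes, up to an additive constant, the losses that one dictionary can attain simultaneously on all such sources. This determines the price of universality of every class of them. Finally, for a Bernoulli$(p)$ source, as $M\to\infty$ and then $p\to0$, the optimal loss tends to exactly half a nat, while that of the Tunstall code is unbounded.
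\end{abstract}

\section{Introduction}
A variable-to-fixed (V-F) length code writes the source sequence as a concatenation of segments from a dictionary of size $M$, and sends $\log M$ bits for each segment. Nearly all of the theory assumes that the dictionary is proper, meaning that no segment is a prefix of another. The decoder is a table look-up and has no need for this assumption. We ask what can be achieved without it. If the source has entropy $H$ and the segments have mean length $L$, we call $\Delta=\log M-HL$ the \emph{loss}. The coding rate is then $H/(1-\Delta/\log M)$.

Among proper dictionaries for a known memoryless source, Tunstall's \cite{tunstall} is optimal. Its loss is at most $\log(1/p_{\min})$, where $p_{\min}$ is the smallest letter probability \cite{jelinek}. The dependence on $p_{\min}$ is real. For a Bernoulli$(p)$ source with $\log p/\log(1-p)$ irrational, the loss converges as $M\to\infty$ to $-\ln H-H_2/(2H)$ nats, where $H$ and $H_2$ are the first two moments of the information of a letter in nats \cite{savariGallager,drmota}. This grows like $\frac12\ln(1/p)$ as $p\to0$. Universal proper codes are studied in \cite{krichevsky,lawrence,tjalkens,viswer}. Iri and Kosut \cite{iri} treat exponential families of dimension $d_0$ and obtain the model cost $\frac{d_0}{2}\log\log M$ per segment in the $\epsilon$-coding rate. They keep $p_{\min}$ bounded away from zero, and they leave non-proper codes as an open direction.

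For fixed-to-variable length codes, the effect of the prefix condition is well understood, and it appears in the third-order term \cite{kosut}. Much less is known for V-F length codes. Savari \cite{savari} showed that plurally parsable dictionaries can beat the Tunstall dictionary of the same size on very predictable binary sources. A recent account \cite{merhav} records exact results only for specific binary families. Almost instantaneous V-F codes \cite{yamamoto} also relax properness, and in their general form they let the decoder switch among several dictionaries. Non-proper dictionaries are used in fast compressors \cite{marlin} and as the vocabularies of tokenizers \cite{du}. We know of no earlier asymptotic characterization of the best such dictionary under long-run parsing.

In this work, we show that the dependence on $p_{\min}$ is a cost of properness. Consider memoryless sources on $d+1$ letters with $H\geq M^{-\beta}$, where $0<\beta<1$ is fixed. For each of them, our \emph{Run Splitting} code has loss bounded by a constant that depends only on $d$ and $\beta$. The gain can be of first order: when $\beta>1/2$, there are such sources on which every proper code has rate at least $(2-o(1))H$, while ours has rate $(1+o(1))H$. For $\beta<1/2$, we prove that the minimax loss of \emph{any} class $\cP$ of such sources is
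\begin{equation}
\log K_M(\cP)+\mathcal{O}(1), \label{eq:intro}
\end{equation}
where $K_M(\cP)$ counts the cells met by $\cP$ in an explicit partition of the simplex. The converse applies to every dictionary and every parser. On a compact exponential family, (\ref{eq:intro}) is again $\frac{d_0}{2}\log\log M+\mathcal O(1)$. On the class of all binary sources with $H\ge M^{-\beta}$ it is $\log\log M+\mathcal O(1)$, twice the familiar value. We also find the exact optimal loss of a known binary source in the low-entropy limit. It is $\frac12\log e$ bits.

The idea behind the code is as follows. A rare letter carries many bits, and a segment must take all of them or none. A proper dictionary wastes the part of the index that is too small to hold the next rare letter. We spend that part on making many cut positions available inside the next run of the frequent letter. With many starting positions to choose from, the following segment can be longer. The set of available cuts acts like the interval of an arithmetic coder \cite{rissanen} or the state of an asymmetric numeral system \cite{duda}, and the idea of carrying a remainder forward comes from those codes. Here, however, the decoder keeps no state.

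Sec.~\ref{sec:problem} states the problem. Sec.~\ref{sec:cells} defines the partition, and Sec.~\ref{sec:code} the code. The main results are in Sec.~\ref{sec:main}, followed by preliminary lemmas in Sec.~\ref{sec:prelim}. Achievability and converse proofs occupy Secs.~\ref{sec:ach} and \ref{sec:conv}, and Sec.~\ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}
Let $\X=\{0,\dots,d\}$ with $d\geq1$. The source $X^\infty$ is i.i.d.\ with law $P$ and entropy $H=H(P)>0$. Letters of probability zero are allowed. For a string $w$, we write $|w|$ for its length, $P(w)$ for its probability, and $\nu_x(w)$ for the number of occurrences of $x$ in it. The entropy of a random variable is $\Hs(\cdot)$, and $D(\cdot\|\cdot)$ is relative entropy. Logarithms are binary, and $N=\log M$.

A \emph{dictionary} $\D$ is any set of at most $M$ nonempty strings, called segments. It is \emph{uniquely parsable} if no string is a concatenation of segments in two ways. Proper dictionaries are uniquely parsable. Let $\ell_k$ be the length of the longest prefix of $X^\infty$ that is a concatenation of at most $k$ segments. The mean segment length, the rate and the loss are
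\begin{equation}
L=\limsup_{k\to\infty}\frac{\E\ell_k}{k},\qquad R=\frac NL,\qquad \Delta(\D,P)=N-HL .
\end{equation}
The minimax loss of a class $\cP$ is $\Delta^*_M(\cP)=\inf_{\D}\sup_{P\in\cP}\Delta(\D,P)$. We fix $0<\beta<1$ and put
\[
\cP_M=\{P:\ H(P)\geq M^{-\beta}\}.
\]
Unless stated otherwise, positive constants $c,C$ and the constants implicit in $\mathcal O(\cdot)$ and $\asymp$ depend only on $d$ and $\beta$. They may change from line to line. We take $M$ large in terms of $d$ and $\beta$.

\begin{Remark}
For a complete proper dictionary, $L$ is the usual average segment length. The $\epsilon$-coding rate of \cite{iri} concerns only the first segment. Our gain comes from cooperation between segments, so we use the long-run rate. All our achievability bounds hold with $\liminf$ in place of $\limsup$. Our dictionaries contain all single letters, so they can parse every string.
\end{Remark}

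\section{Quantized Sources}
\label{sec:cells}
As with the quantized types of \cite{iri}, we use a grid of cubes. Here the grid is placed on the square roots of the probabilities, and its mesh depends on the entropy. Let $x_0$ be the first most probable letter of $P$, and set
\[
p=1-P(x_0),\qquad j=\lceil\log(1/p)\rceil\geq1,\qquad n_j=2^jN/j .
\]
Since $p\log(1/p)\leq H\leq p\log(ed/p)$ and $p\le d/(d+1)$, every $P\in\cP_M$ satisfies
\begin{equation}
H\asymp j2^{-j},\qquad n_j\asymp N/H,\qquad j\leq\beta N+\mathcal O(\log N). \label{eq:level}
\end{equation}
Thus $n_j$ is the order of the segment length of a good code. Two sources of $\cP_M$ lie in the same \emph{cell} if they have the same $x_0$, the same level $j$, and the same integers
\[
k_x=\left\lfloor\sqrt{n_jP(x)}\right\rfloor,\qquad x\neq x_0 .
\]
For $\cP\subseteq\cP_M$, let $K_M(\cP)$ be the number of cells that meet $\cP$. Write $K=K_M(\cP_M)$.

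While discussing one source or one cell, we relabel the alphabet so that $x_0=0$. The other letters are called \emph{marks}, and $\nu(w)$ is the number of marks in $w$.

\section{Run Splitting Code}
\label{sec:code}
Let $Q$ be a distribution of full support in which $0$ is a most probable letter. Put
\[
q=1-Q(0),\qquad t=\lfloor\log(1/q)\rfloor,\qquad T=2^t,
\]
so that $1/2<qT\leq1$. A \emph{core} is a string that begins and ends with a mark. A single mark counts as a core. For a core $u$, let $\rho(u)=Q(u)/q$. This is the $Q$-probability that the sequence continues with $u$ after its initial run of zeros.

Given a real budget $g$ and a number $0<z\leq2^g\rho(u)$, let $a_g(u,z)$ be the largest integer $a\geq0$ with $z\leq2^g\rho(u)(1-q)^a$. For integers $z$ and $V\geq1$, define the segment
\begin{equation}
w_{g,V}(u,z)=0^{a_g(u,z)}\;u\;0^{\,z\bmod V}. \label{eq:segment}
\end{equation}
The single number $z$ specifies both the leading run and the trailing run. For $0\le s\le t$, let
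\[
\D(g,s)=\left\{w_{g,2^{t-s}}(u,z):\ u\text{ a core},\ 1\leq z\leq\min\{2^g\rho(u),\,4T^2\}\right\}.
\]
The Run Splitting dictionary with integer threshold $\gamma$ is
\begin{equation}
\D_Q(\gamma)=\X\ \cup\ \{0^b:1\leq b\leq T\}\ \cup\ \bigcup_{s=0}^{t}\ \bigcup_{g\in\mathbb Z,\ g\leq\gamma-s}\D(g,s).
\end{equation}
The sets with $s>0$ allow cuts in unusually short runs. The first two sets consist of \emph{filler} segments, which are rarely used. The universal code is a union of such dictionaries, one for each cell.

\section{Main Results}
\label{sec:main}
The first theorem describes all achievable loss functions up to an additive constant.

\begin{Theorem}
\label{thm:kraft}
Fix $d\geq1$ and $0<\beta<1$. There is a constant $C$ such that the following hold for all large $M$. Sums run over the cells $G$ of $\cP_M$.
\begin{enumerate}
\item[(a)] If $\delta_G\in[0,\infty]$ and $\sum_G2^{-\delta_G}\leq1$, then a union $\D$ of Run Splitting dictionaries has $|\D|\le M$ and satisfies $\Delta(\D,P)\leq\delta_G+C$ for all $G$ and all $P\in G$.
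\item[(b)] If $\beta<1/2$, then every dictionary $\D$ and every choice of sources $P_G\in G$ satisfy
\[
\sum_G2^{-\Delta(\D,P_G)}\leq C .
\]
\end{enumerate}
Consequently, for $\beta<1/2$ and every nonempty $\cP\subseteq\cP_M$,
\begin{equation}
\Delta_M^*(\cP)=\log K_M(\cP)+\mathcal O(1). \label{eq:minimax}
\end{equation}
\end{Theorem}

\begin{Corollary}
\label{cor:simplex}
For every $0<\beta<1$, each known source $P\in\cP_M$ has $\Delta^*_M(\{P\})\leq C$. For the whole class,
\[
\Delta_M^*(\cP_M)=\mathcal O(1)+
\begin{cases}
\log\log M,& d=1,\\
\log\log M+\log\log\log M,& d=2,\\
\frac d2\log\log M,& d\geq3.
\end{cases}
\]
\end{Corollary}
The corollary follows from the cell count in Lemma \ref{lem:cells} below. For its lower bound when $\beta\geq1/2$, apply (\ref{eq:minimax}) to the smaller class given by $\beta=1/3$.

\begin{Example}
Let $\cP=\{p_\theta:\theta\in\Theta\}$ be a minimal exponential family, with $\Theta\subset\mathbb R^{d_0}$ compact and of nonempty interior. The level $j$ is bounded and $\theta\mapsto\sqrt{p_\theta}$ is bi-Lipschitz on $\Theta$, so $K_M(\cP)\asymp N^{d_0/2}$. Hence $\Delta^*_M(\cP)=\frac{d_0}2\log\log M+\mathcal O(1)$, with constants depending on the family. On these classes, neither non-proper dictionaries nor look-ahead can lower the leading term of the model cost.
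\end{Example}

The second theorem identifies the constant for a known, highly predictable binary source.

\begin{Theorem}
\label{thm:half}
Let $\Delta_M^*(p)$ be the least loss of a dictionary of size at most $M$ on the Bernoulli$(p)$ source. Then
\[
\lim_{p\to0}\ \liminf_{M\to\infty}\Delta_M^*(p)=\lim_{p\to0}\ \limsup_{M\to\infty}\Delta_M^*(p)=\tfrac12\log e .
\]
\end{Theorem}

The third theorem shows that the uniform bounds above require plural parsability.

\begin{Theorem}
\label{thm:proper}
Fix an integer $m\geq1$, and let $P$ have $p=(M\log M)^{-1/(m+1)}$. Every uniquely parsable dictionary, even one designed for $P$, satisfies
\[
\Delta(\D,P)\geq\frac{\log M}{m+1}-\mathcal O_m(\log\log M),\qquad\text{and hence}\qquad R\geq\left(1+\frac1m-o(1)\right)H .
\]
\end{Theorem}
For large $M$, this source lies in $\cP_M$ whenever $\beta>1/(m+1)$. The Run Splitting code therefore compresses it at rate $(1+\mathcal O(1/\log M))H$.

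\section{Preliminary Results}
\label{sec:prelim}
The first lemma, proved in Appendix \ref{app:cells}, counts the cells and provides a design distribution for each.

\begin{Lemma}[Cells]
\label{lem:cells}
We have $K\asymp N^{d/2}\sum_{1\le j\leq N}j^{-d/2}$. In particular, $\log K=\mathcal O(\log N)$. For each cell $G$ there is a distribution $Q=Q_G$ of full support, with $0$ as a most probable letter, such that all $P\in G$ satisfy
\begin{equation}
p/2\leq q\leq3p,\qquad P(x)\leq CQ(x)\ \text{ for all }x,\qquad D(P\|Q)\leq CH(P)/N. \label{eq:match}
\end{equation}
\end{Lemma}

The length $\ell_k$ is not a stopping time. The following fact replaces Wald's identity.

\begin{Lemma}
\label{lem:wald}
Fix $\D$ and $P$. If $\Gamma_0=0$ and the random variables $\Gamma_n/n$ are uniformly bounded and converge almost surely to a constant $\mu$, then $\E\Gamma_{\ell_k}=\mu\,\E\ell_k+o(k)$.
\end{Lemma}
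\begin{proof}
Let $\ell_{\max}$ be the largest segment length. Then $|\Gamma_{\ell_k}-\mu\ell_k|\leq\max_{n\leq k\ell_{\max}}|\Gamma_n-\mu n|$. Divided by $k$, the right side is bounded and tends to zero almost surely.
\end{proof}

For the converses, we need a stationary description of an optimal parsing. For each $k$, write $X^{\ell_k}$ as a concatenation of exactly $k$ elements of $\D\cup\{\emptyset\}$, where $\emptyset$ is the empty string. Take the law of $n$ consecutive elements at a uniformly chosen location. Along a subsequence of $k$, we have $\E\ell_k/k\to L$ and these laws converge for every $n$. The limits define a stationary \emph{segment process} $(W_h)$. We write $W=W_1$.

\begin{Lemma}[Segment Process]
\label{lem:process}
For all $n\geq1$, $x\in\X$ and $\theta>0$:
\begin{enumerate}
\item[(i)] $\E\nu_x(W)=LP(x)$. In particular, $\E|W|=L$.
\item[(ii)] The concatenation $W_1\cdots W_n$ has entropy at least $nHL$. In particular, $HL\leq\log(M+1)$.
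\item[(iii)] $\Pb\left(\left|\nu_x(W)-|W|P(x)\right|\geq\theta\right)\leq4LP(x)/\theta^2$.
\item[(iv)] The expected number of pairs of consecutive marks of $W$ at distance at most $\theta$ is at most $Lp^2\theta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (i) is Lemma \ref{lem:wald} for $\Gamma_n=\nu_x(X^n)$. Part (iv) follows in the same way, because such pairs occur in the source at rate at most $p\cdot p\theta$ per letter.

For (ii), note that $\Pb(X^{\ell_k}=v)\leq P(v)$ for every string $v$. Hence
\[
\Hs(X^{\ell_k})\geq\E[-\log P(X^{\ell_k})]=H\,\E\ell_k+o(k).
\]
For each of the $n$ possible offsets, $X^{\ell_k}$ is determined by the concatenations of successive groups of $n$ segments, together with at most $2n$ leftover segments. Apply subadditivity of entropy, average over the offsets using concavity, and let $k\to\infty$.

For (iii), we may assume $P(x)>0$. Consider the centered walk $\nu_x(X^n)-nP(x)$. Starting from time $0$, record each time at which it has moved by at least $\theta/2$ since the last recorded time. By Wald's second identity, the mean spacing of these times is at least $\theta^2/(4P(x))$. A segment across which the walk moves by at least $\theta$ contains a recorded time. Now apply Lemma \ref{lem:wald} to the number of recorded times.
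\end{proof}

The last lemma is used only for Theorem \ref{thm:half}.

\begin{Lemma}[Renewal Bound]
\label{lem:renewal}
Fix $p\leq1/2$ and put $\lambda=\log(1/p)$. Consider a renewal process with steps $\lambda+r\log\frac1{1-p}$, where $r\ge 0$ has law $p(1-p)^r$. For $v>0$, the expected number of its points in $[y,y+v\lambda]$ is always at most $v+1$. For all large $y$, it is at most $v+2/\lambda$.
\end{Lemma}
\begin{proof}
The first claim holds because steps are at least $\lambda$. Let $\mu\geq\lambda$ be the mean step. Blackwell's theorem \cite[Ch.~XI]{feller} says that the expected number tends to $v\lambda/\mu$ in the non-lattice case. In the lattice case with span $\sigma$, the mass of a distant lattice point tends to $\sigma/\mu$. Here $\sigma\leq\log\frac1{1-p}\leq1$, so the upper limit is at most $v+1/\lambda$ in both cases.
\end{proof}

For the Bernoulli$(p)$ source we take $Q=P$ and define, for each core $u$,
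\begin{equation}
Z(u)=\frac{-\log P(u)-N}{\lambda}. \label{eq:Z}
\end{equation}
A core is a $1$ followed by blocks $0^r1$, and $\rho(u)$ is the probability of those blocks. So the image $\rho_Z$ of the measure $\rho$ under $Z$ is a shifted and rescaled renewal measure. By Lemma \ref{lem:renewal}, every bounded interval $I$ satisfies
\begin{equation}
\rho_Z(I)\leq|I|+1,\qquad\text{and}\qquad\rho_Z(I)\leq|I|+2/\lambda\ \text{ for }M\geq M_0(p,I). \label{eq:rhoZ}
\end{equation}

\section{Achievability}
\label{sec:ach}
\subsection{Threshold Design}
We first bound the size of $\D(g,s)$. In a sequence drawn from $Q$, let $u_h$ be the core from the first mark to the $h$th mark. Then
\[
|\D(g,s)|\leq\sum_{u:\,\rho(u)\geq2^{-g}}\min\{2^g\rho(u),4T^2\}
=2^g\,\E_Q\sum_{h:\,\rho(u_h)\geq2^{-g}}\min\left\{1,\frac{4T^2}{2^g\rho(u_h)}\right\}.
\]
Each mark has $Q$-probability at most $1/T_*$, where $T_*=\max\{T,2\}$. Hence $\rho(u_{h+1})\leq\rho(u_h)/T_*$. Read backwards from its last term, the inner sum is at most $\sum_{i\geq0}\min\{1,4T_*^{2-i}\}\leq10$. Summing over $g$ and $s$ gives, for $\gamma\geq t$,
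\begin{equation}
|\D_Q(\gamma)|\leq d+1+T+40\cdot2^\gamma\leq C_1 2^\gamma,\qquad C_1=d+42. \label{eq:size}
\end{equation}
Given numbers $\delta_G$ as in Theorem \ref{thm:kraft}(a), set
\begin{equation}
\gamma_G=\left\lfloor N-\min\{\delta_G,\log K\}-\log(2C_1)\right\rfloor. \label{eq:gamma}
\end{equation}
Then $\gamma_G\geq N-\mathcal O(\log N)$, while $t\leq\beta N+\mathcal O(\log N)$ by (\ref{eq:level}) and (\ref{eq:match}). So (\ref{eq:size}) applies, and the union of the dictionaries $\D_{Q_G}(\gamma_G)$ has at most $M$ segments.

\subsection{Coding Rate Analysis}
\label{sec:rate}
Fix $P\in\cP_M$, a design distribution $Q$ satisfying (\ref{eq:match}), and an integer $\gamma$ with $\frac{1+\beta}2N\leq\gamma\leq N$. Then $\gamma-t\geq cN$. Write the source as $B_0B_1\cdots$, where $B_i=0^{r_i}y_i$ and $y_i$ is a mark. These blocks are i.i.d. Define
\begin{align*}
S_i&=-\log Q(B_0\cdots B_{i-1}), & s_i&=\min\{s\in\{0,\dots,t\}:2^{t-s}\leq r_i+1\},\\
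\eta_i&=s_i+S_{i+1}-S_i-t, & \zeta_i&=\eta_i+\eta_{i+1}.
\end{align*}
We have $S_{i+1}-S_i\geq\max\{t,1\}$, and
\begin{equation}
s_i+qr_i\ \leq\ \eta_i\ \leq\ s_i+Cqr_i+\log\frac q{Q(y_i)}+1. \label{eq:eta}
\end{equation}
By (\ref{eq:match}), the three random terms on the right have exponential tails, uniformly in $P$. Indeed, $\Pb(s_i\geq n)\leq p2^{t-n+1}\leq2^{2-n}$, the run $r_i$ is geometric with parameter $p\asymp q$, and the marks with $Q(y)<q2^{-n}$ have conditional probability at most $C2^{-n}$. Hence $\E\eta_i^4\leq C$.

A \emph{window} in run $i$ is a set of prefixes $B_0\cdots B_{i-1}0^b$, where $b$ ranges over $m$ consecutive integers in $[0,r_i]$ and $1\leq m\leq T$. Its \emph{potential} is $S_i+\log m$. This counts the information already parsed plus the information stored in the choice of cut.

\begin{Lemma}[One Segment]
\label{lem:step}
Suppose that a window in run $i$ has potential at least $\Psi$. Let $i'>i$ satisfy $S_{i'}+s_{i'}\leq\Psi+\gamma$. Then there is a window in run $i'$ of potential at least
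\[
\min\{\Psi+\gamma,\ S_{i'}+t\}-s_{i'}-2,
\]
each of whose prefixes is a prefix from the first window followed by one segment of $\D_Q(\gamma)$.
\end{Lemma}
\begin{proof}
Let $u=y_iB_{i+1}\cdots B_{i'-1}$. The real numbers $z$ with $a_g(u,z)=a$ form a half-open interval of length $2^gQ(0^au)$. So the $z$ for which $a_g(u,z)=r_i-b$, for some $b$ in the first window, form a half-open interval $J$. Since $Q(0^au)\geq2^{S_i-S_{i'}}$ for $a\leq r_i$,
\begin{equation}
|J|\geq2^{\Psi+g-S_{i'}}. \label{eq:J}
\end{equation}
Moreover, the right endpoint of $J$ is at most $|J|/q\leq2T|J|$.

Put $s=s_{i'}$ and $V=2^{t-s}$. Start with $g=\gamma-s$, for which $|J|\geq1$. If $|J|>2V$, lower $g$ in unit steps until $V<|J|\leq2V$. Now every integer $z\in J$ is at most $4T^2$, so $w_{g,V}(u,z)\in\D(g,s)$. Because $z\bmod V\leq r_{i'}$, this segment extends a prefix from the first window to a prefix ending in run $i'$. The interval $J$ contains at least $|J|/2$ consecutive integers. Their residues modulo $V$ contain an ordinary interval of at least $\frac14\min\{V,|J|\}$ integers. This is the required window.
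\end{proof}

The parser moves a window forward in rounds. It starts from the empty prefix, with $i_0=0$ and $\Psi_0=0$. For $h\geq1$, put
\begin{equation}
\begin{aligned}
\Theta_h&=\Psi_{h-1}+\gamma, & i_h&=\min\{i>i_{h-1}:S_{i+1}+s_{i+1}>\Theta_h\},\\
e_h&=N-\gamma+\zeta_{i_h}+2,\qquad & \Psi_h&=\max\{S_{i_h},\ \Psi_{h-1}+N-e_h\}.
\end{aligned}
\label{eq:rounds}
\end{equation}
We claim that round $h$ reaches a window in run $i_h$ of potential at least $\Psi_h$. Every window there has potential at least $S_{i_h}$, so it suffices to reach $\Theta_h-\zeta_{i_h}-2$.
\begin{itemize}
\item If $S_{i_h}+s_{i_h}\leq\Theta_h$, apply Lemma \ref{lem:step}. The definition of $i_h$ gives $S_{i_h}+t-s_{i_h}>\Theta_h-\zeta_{i_h}$, and also $s_{i_h}\le\zeta_{i_h}$. The claim follows.
\item Otherwise $i_h=i_{h-1}+1$. Spell the rest of $B_{i_{h-1}}$ with at most $r_{i_{h-1}}/T+2$ filler segments. This gives a one-point window of potential $S_{i_h}>\Theta_h-s_{i_h}$.
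\end{itemize}
The actual cuts are found by tracing back from the last window. Let $1+F_h$ be the number of segments used in round $h$. The second case requires $\zeta_{i_{h-1}}>\gamma-t\geq cN$, because $\Theta_h\geq S_{i_{h-1}}+\gamma$. By (\ref{eq:eta}),
\begin{equation}
F_h\leq(2\zeta_{i_{h-1}}+1)\,\mathbf 1\{\zeta_{i_{h-1}}>cN\}. \label{eq:F}
\end{equation}
The indices $i_h$ depend on the data, so the blocks found there are biased. Appendix \ref{app:select} shows that nevertheless
\begin{equation}
\E\zeta_{i_h}^3\leq C\qquad\text{for all }h\geq0. \label{eq:select}
\end{equation}
It follows that $\E F_h\leq C/N^2$.

With $k$ segments, the parser can complete $k'=(k-F_1-\dots-F_k)^+$ rounds. Windows have at most $2^t$ elements, and $e_h\geq0$. Therefore
\[
-\log Q(X^{\ell_k})\geq S_{i_{k'}}\geq\Psi_{k'}-t\geq kN-\sum_{h\leq k}(e_h+NF_h)-t .
\]
Taking expectations and using Lemma \ref{lem:wald},
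\begin{equation}
\big(H+D(P\|Q)\big)\liminf_{k\to\infty}\frac{\E\ell_k}k\ \geq\ N-\limsup_{h\to\infty}\E e_h-\frac CN. \label{eq:account}
\end{equation}
By (\ref{eq:select}), the right side is at least $\gamma-C$. Since $D(P\|Q)\leq CH/N$, we obtain $\Delta\leq N-\gamma+C$. Adding segments to a dictionary cannot decrease $\ell_k$. The thresholds (\ref{eq:gamma}) therefore prove Theorem \ref{thm:kraft}(a).

\subsection{The Low-Entropy Limit}
We now prove the upper bound in Theorem \ref{thm:half}. Take $Q=P$ and fix $0<\epsilon<1/6$. In this subsection, $o(1)$ refers to $M\to\infty$ followed by $p\to0$.

\emph{The dictionary.} Start with $\D_P(\gamma)$, where $\gamma=\lfloor\log(\epsilon M/C_1)\rfloor$. It has at most $\epsilon M$ segments. Let $V=\lceil2^{(1-\epsilon/2)\lambda}\rceil$. For each core with $|Z(u)|\leq1-\epsilon$, define $g(u)$ by
\[
2^{g(u)}=(1-3\epsilon)\,M\,(1-|Z(u)|),
\]
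and add the segments $w_{g(u),V}(u,z)$ for $1\leq z\leq2^{g(u)}\rho(u)$. Whenever $z\geq V$ and $z\bmod V<\lfloor\epsilon V\rfloor$, also add the same segment followed by $0^V$. These extra copies increase the count by a factor of at most $1+\epsilon$. By (\ref{eq:rhoZ}) and $\int_{-1}^1(1-|z|)\,dz=1$, we have added at most $(1+\epsilon)(1-3\epsilon)(1+o(1))M$ segments. The total is thus at most $M$.

\emph{The parser.} We use (\ref{eq:rounds}) with one change. Let $\alpha_h=(\Theta_h-S_{i_h})/\lambda$. Call round $h\geq2$ \emph{good} if
\[
\alpha_{h-1},\alpha_h\in[\epsilon,1-\epsilon]\qquad\text{and}\qquad\zeta_{i_{h-1}},\zeta_{i_h}\leq\sqrt\lambda .
\]
In a good round, let $u$ be the core between runs $i_{h-1}$ and $i_h$, and set $e_h=N-g(u)+\epsilon$.

We check by induction that this is well defined and attainable. In a good round, $0\le e_{h-1}\leq\sqrt\lambda+\mathcal O_\epsilon(1)$ and $S_{i_{h-1}}\leq\Theta_{h-1}$. Hence $\Theta_h-\Theta_{h-1}=N+\mathcal O_\epsilon(\sqrt\lambda)$. Also $-\log P(u)=S_{i_h}-S_{i_{h-1}}+\mathcal O(\sqrt\lambda)$. Therefore
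\begin{equation}
Z(u)=\alpha_{h-1}-\alpha_h+\mathcal O_\epsilon(\lambda^{-1/2}), \label{eq:Zalpha}
\end{equation}
and $|Z(u)|\leq1-\epsilon$ for small $p$. By (\ref{eq:J}) with $g=g(u)$, the interval $J$ contains $\lfloor y\rfloor$ consecutive integers, where
\[
y=2^{\Psi_{h-1}+g(u)-S_{i_h}}=2^{\lambda\alpha_h+\mathcal O_\epsilon(1)}.
\]
For small $p$, we have $y\leq\epsilon V$ and $\log\lfloor y\rfloor\geq\log y-\epsilon$. If these integers pass a multiple of $V$, use the extra copies from that point on. The trailing runs then have $\lfloor y\rfloor$ consecutive lengths below $2V$. They fit in run $i_h$, since $r_{i_h}+1\geq2^{t-\sqrt\lambda}>2V$. So one segment reaches a window of potential at least $\Psi_{h-1}+N-e_h$. The bounds (\ref{eq:F})--(\ref{eq:account}) remain valid, because $\Psi_h$ is still determined by $B_0,\dots,B_{i_h+1}$.

\emph{The loss.} By (\ref{eq:select}), $\Pb(\zeta_{i_h}>\sqrt\lambda)=o(1)$, uniformly in $h$. If $\zeta_{i_{h-1}},\zeta_{i_h}\leq\sqrt\lambda$, then $0\leq\alpha_h\leq1+\lambda^{-1/2}$. Now condition on $B_0,\dots,B_{i_{h-1}+1}$, and suppose $\zeta_{i_{h-1}}\leq\sqrt\lambda$. The points $S_l$ with $l\geq i_{h-1}+2$ form a fresh renewal process, which starts at least $\gamma-2t-\sqrt\lambda$ below $\Theta_h$. By Lemma \ref{lem:renewal}, for large $M$ the conditional probability that $\alpha_h$ lies in a given bounded interval $I$ is at most $|I|+2/\lambda$.

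Every limit law of $(\alpha_{h-1},\alpha_h)$ is therefore supported on $[0,1]^2$ and dominated by Lebesgue measure. So the pair converges to the uniform law on the square, uniformly in $h\geq2$. By (\ref{eq:Zalpha}), good rounds contribute to $\E e_h$ at most
\[
\int_0^1\!\!\int_0^1\log\frac1{1-|x-y|}\,dx\,dy+\mathcal O(\epsilon)+o(1)=\tfrac12\log e+\mathcal O(\epsilon)+o(1).
\]
A round fails to be good with probability at most $4\epsilon+o(1)$. By Cauchy--Schwarz and (\ref{eq:select}), such rounds contribute $\mathcal O(\sqrt\epsilon\log(1/\epsilon))+o(1)$. Substitute in (\ref{eq:account}) and let $\epsilon\to0$.

\section{Converse}
\label{sec:conv}
\subsection{The Kraft Inequality}
We follow the mutual information approach to universal coding \cite{davisson}. The difficulty is that the parser chooses its cuts after seeing the data, so a segment is not a sample from the source. We show that one segment of an efficient parsing still identifies the cell, up to a bounded number of bits.

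Let $\beta<1/2$, and let $P\in\cP_M$ satisfy $\Delta=\Delta(\D,P)\leq\log K$. By Lemma \ref{lem:process}(ii) and (\ref{eq:level}),
\[
L\asymp n_j,\qquad L\leq(N+1)M^\beta,\qquad \kappa:=pL\asymp N/j .
\]

\textbf{Step 1: few segments are both short and poor in marks.} For a small constant $\delta>0$, put
\[
\nu_*=\max\{1,\lfloor\delta\kappa\rfloor\}\geq\delta\kappa/2,\qquad\mathcal S=\{w:|w|\leq L,\ \nu(w)\leq\nu_*\}.
\]
If $\nu_*=1$, then $|\mathcal S|\leq CL^2\leq CN^2M^{2\beta}$. Otherwise
\[
|\mathcal S|\leq(L+1)\left(\frac{edL}{\nu_*}\right)^{\nu_*}\leq(L+1)\left(\frac{ed}{\delta p}\right)^{\delta\kappa}\le (L+1)\,2^{C\delta\log(ed/\delta)N}.
\]
Fix $\delta$ so that $\log|\mathcal S|\leq(1-c)N$ in both cases. Outside $\mathcal S$, the segment $W$ takes at most $M$ values. Thus $N-\Delta\leq\Hs(W)\leq1+N-cN\,\Pb(W\in\mathcal S)$, which gives
\begin{equation}
\Pb(W\in\mathcal S)\leq\frac{C\log N}N. \label{eq:poor}
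\end{equation}

\textbf{Step 2: the length of a segment is of order $L$.} Let $\theta\geq1$. If $|W|\leq L/\theta$ and $W\notin\mathcal S$, then $W$ has at least $\nu_*$ pairs of consecutive marks. At least $\nu_*/2$ of these pairs are at distance at most $2L/(\theta\nu_*)$. By Lemma \ref{lem:process}(iv) and Markov's inequality, this event has probability at most $4\kappa^2/(\theta\nu_*^2)\leq C/\theta$. Also $\Pb(|W|>\theta L)\leq1/\theta$.

\textbf{Step 3: a segment nearly identifies the cell.} Combine Steps 1 and 2 with Lemma \ref{lem:process}(iii). Except with probability $C/\theta+C(\log N)/N$,
\[
L/\theta<|W|\leq\theta L\qquad\text{and}\qquad\big|\nu_x(W)-|W|P(x)\big|\leq\theta\sqrt{LP(x)}\ \text{ for all }x .
\]
On this event $\big|\sqrt{\nu_x(W)/|W|}-\sqrt{P(x)}\big|\leq\theta^2/\sqrt L$. So the cell $(x_0,j,(k_x))$ of $P$ satisfies
\begin{equation}
\big|\log(n_j/|W|)\big|\leq\log\theta+C,\qquad\Big|k_x-\sqrt{n_j\nu_x(W)/|W|}\Big|\leq C\theta^2\quad(x\neq x_0). \label{eq:list}
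\end{equation}
Let $\Lambda_\theta(W)$ be the list of all cells satisfying (\ref{eq:list}), taken to be empty if $W=\emptyset$. The rule for forming this list does not involve $P$. Since $n_{j+1}\geq\frac43n_j$ for $j\geq2$, the list has at most $C\theta^{2d+1}$ members.

Let $I$ be the least integer $i\geq0$ for which $\Lambda_{2^i}(W)$ contains the true cell, capped at $\lceil\log K\rceil$. Then
\[
\E I\leq\sum_{0\le i<\lceil\log K\rceil}\left(C2^{-i}+\frac{C\log N}N\right)\leq C .
\]
Given $W$ and $I$, at most $C2^{(2d+1)I}$ cells are possible. This includes the case where $I$ equals its cap.

\textbf{Step 4: summing over cells.} Write $\Delta_G=\Delta(\D,P_G)$. The cells with $\Delta_G>\log K$ contribute at most $1$ to the Kraft sum. Let $A$ be the sum of $2^{-\Delta_G}$ over the other cells, if there are any. Draw one of them, $G$, with probability $2^{-\Delta_G}/A$, and draw $W$ from the segment process of $P_G$. A nonnegative integer variable satisfies $\Hs(I)\leq\log(e(1+\E I))$. Step 3 therefore gives
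\[
\Hs(G\mid W)\leq\Hs(I)+C+(2d+1)\E I\leq C .
\]
By Lemma \ref{lem:process}(ii),
\[
\log(M+1)\geq\Hs(W)=\Hs(W\mid G)+\Hs(G)-\Hs(G\mid W)\geq(N-\E\Delta_G)+(\E\Delta_G+\log A)-C .
\]
Hence $A\leq C$, which proves Theorem \ref{thm:kraft}(b).

For (\ref{eq:minimax}), apply (a) with $\delta_G=\log K_M(\cP)$ on the cells that meet $\cP$ and $\delta_G=\infty$ elsewhere. Apply (b) with $P_G\in\cP$ on those cells.

\subsection{The Low-Entropy Limit}
We now prove the lower bound in Theorem \ref{thm:half}. Let $\Delta_0>\liminf_{p\to0}\liminf_M\Delta^*_M(p)$. Choose a sequence of sources with $p\to0$ and dictionaries of loss at most $\Delta_0$. We may take $M$ to grow so fast that $N/\lambda\to\infty$ and, by (\ref{eq:rhoZ}), $\limsup\rho_Z(I)\leq|I|$ for every bounded interval $I$. Constants in this subsection may depend on $\Delta_0$.

Let $U_h$ be $W_h$ with its leading and trailing zeros removed. We now admit the empty core, with $\rho(\emptyset)=1$. This adds to $\rho_Z$ a unit atom at $-N/\lambda$. Put
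\[
Y_h=\frac{-\log P(W_h)-N}\lambda,\qquad Z_h=Z(U_h)\leq Y_h .
\]
By Lemma \ref{lem:process}, $\E Y_h=-\Delta/\lambda\to0$. We show that in the limit $Z_h$ must be the difference of consecutive terms of a process in $[0,1]$, with a triangular marginal. The resulting dependence between segments costs half a nat.

\textbf{Step 1: partial sums are bounded below.} Every letter has probability at most $1-p$. So the number of strings $v$ with $P(v)\geq2^{-y}$ is
\[
\E\sum_{n\geq0}\frac{\mathbf 1\{P(X^n)\geq2^{-y}\}}{P(X^n)}\leq2^y\sum_{i\geq0}(1-p)^i=2^{y+\lambda}.
\]
Fix $n$, and let $I=\lfloor\lambda(-1-Y_1-\dots-Y_n)^+\rfloor$. Given $I=i\geq1$, the concatenation $W_1\cdots W_n$ takes at most $2^{nN-i}$ values. Given $I=0$, it takes at most $(M+1)^n$ values. By Lemma \ref{lem:process}(ii),
\[
n(N-\Delta_0)\leq\log\big(e(1+\E I)\big)+n(N+1)-\E I .
\]
So $\E I$ is bounded, and
\begin{equation}
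\E(-1-Y_1-\dots-Y_n)^+\to0. \label{eq:sums}
\end{equation}
In particular, $\E|Y_1|\leq C$.

\textbf{Step 2: a bound on the joint law of the cores.} In the parsing of $X^{\ell_k}$, the nonempty cores are separated and flanked by at most $k+1$ runs of zeros, possibly of length zero. The probability of given cores $u_1,\dots,u_k$ and given run lengths $(r_i)$ is at most the source probability of the string they spell, namely
\[
p^{-1}\prod_h\rho(u_h)\prod_ip(1-p)^{r_i}.
\]
The total information in these runs is $\lambda\sum_h(Y_h-Z_h)$. For $\theta\in\{0,\frac12\}$, let $c_\theta=\sum_{r\geq0}p(1-p)^{(1-\theta)r}$. Then $c_0=1$ and $1\le c_{1/2}\leq2$.

Let $\phi>0$ be a function on $\mathbb R^n$. Group the segments into $b$ successive groups of $n$, leaving at most $2n$ over. Summing the bound above gives
\[
\E\Big[2^{\theta\lambda\sum_h(Y_h-Z_h)}\prod_{\text{groups}}\phi(Z_{h+1},\dots,Z_{h+n})\Big]\leq p^{-1}(M+1)^{2n}c_\theta^{k+1}\Big(\int\phi\,d\rho_Z^{\otimes n}\Big)^b .
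\]
Apply Jensen's inequality, average over the $n$ offsets, and let $k\to\infty$. For the segment process, this yields
\begin{equation}
n\theta\lambda\,\E(Y_1-Z_1)+\E\log\phi(Z_1,\dots,Z_n)\leq n\log c_\theta+\log\int\phi\,d\rho_Z^{\otimes n}. \label{eq:master}
\end{equation}
Take $n=1$, $\theta=\frac12$ and $\phi(z)=2^{-|z|}$. By (\ref{eq:rhoZ}) and Step 1,
\[
\tfrac\lambda2\,\E(Y_1-Z_1)\leq\E|Z_1|+C\leq\E(Y_1-Z_1)+C.
\]
Hence $\E(Y_1-Z_1)\to0$.

\textbf{Step 3: the limit process.} The laws of $Z_1$ are tight. Along a subsequence, $(Z_h)$ converges in law to a stationary process $(Z_h^*)_{h\in\mathbb Z}$. By (\ref{eq:sums}), all sums of consecutive $Z_h^*$ are at least $-1$, so $\E Z_1^*\geq0$. On the other hand, $\E(Z_1+1)^-\to0$ and $\E(Z_1+1)^+\to1$, so Fatou's lemma gives $\E Z_1^*\leq0$. Thus $\E Z_1^*=0$, and the variables $Z_1$ are uniformly integrable. Define
\[
\alpha_h=\sup_{n\geq0}\big(-Z_h^*-\dots-Z^*_{h-n+1}\big)\in[0,1].
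\]
Then $\alpha_h\geq\alpha_{h-1}-Z_h^*$, and the two sides have equal means. So $Z_h^*=\alpha_{h-1}-\alpha_h$ almost surely.

Consequently, $(Z_1^*,\dots,Z_n^*)$ lies in the image $\Omega_n$ of the cube $[0,1]^{n+1}$ under this difference map. Subtracting the smallest coordinate shows that $\Omega_n$ is covered by the images of the $n+1$ faces $\{\alpha_i=0\}$. The map preserves volume on each face, so $\Omega_n$ has volume at most $n+1$.

\textbf{Step 4: the marginal is triangular.} Use (\ref{eq:master}) with $\theta=0$ and $\phi(z)=\phi_0(z)+\delta2^{-\|z\|_1}$, where $\phi_0\geq0$ is continuous with compact support. By uniform integrability and the bounds on $\rho_Z$, we may pass to the limit and obtain $\E\log\phi(Z_1^*,\dots,Z_n^*)\leq\log\int\phi\,dz$. Approximating from above gives
\begin{equation}
\E\log\phi(Z_1^*,\dots,Z_n^*)\leq\log\int_{\Omega_n}\phi\,dz \label{eq:limit}
\end{equation}
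for every positive continuous $\phi$ on $\Omega_n$.

Let $f$ be bounded and continuous, let $\tau>0$, and let $A_0,A_1,\dots$ be i.i.d.\ uniform on $[0,1]$. Take $\phi(z)=2^{\tau\sum_hf(z_h)}$, with $n$ even. Setting one coordinate of the cube to zero affects at most two terms of the sum. Therefore
\[
\int_{\Omega_n}\phi\,dz\leq(n+1)2^{4\tau\|f\|_\infty}\,\E\,2^{\tau\sum_hf(A_{h-1}-A_h)}\leq(n+1)2^{4\tau\|f\|_\infty}\left(\E\,2^{2\tau f(A_0-A_1)}\right)^{n/2}.
\]
The last step is Cauchy--Schwarz, applied to the even and odd terms. Insert this in (\ref{eq:limit}), divide by $n\tau$, and let $n\to\infty$ and then $\tau\to0$. We get $\E f(Z_1^*)\leq\E f(A_0-A_1)$. The same holds for $-f$. So $Z_1^*$ has density $(1-|z|)^+$, whose differential entropy is $\frac12\log e$.

\textbf{Step 5: the cost of dependence.} Write $\mathcal L(\cdot)$ for the law of a random variable. By data processing and Lemma \ref{lem:process}(ii),
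\[
D\big(\mathcal L(Z_1,\dots,Z_n)\,\big\|\,\mathcal L(Z_1)^{\otimes n}\big)\leq n\Hs(W)-\Hs(W_1,\dots,W_n)\leq n\big(\Delta_0+\log(1+1/M)\big).
\]
Relative entropy is lower semicontinuous under weak convergence. So the corresponding divergence for $Z^*$ is at most $n\Delta_0$. It equals $\frac n2\log e$ minus the differential entropy of $(Z_1^*,\dots,Z_n^*)$. By Step 3, that entropy is at most $\log(n+1)$. Hence
\[
n\Delta_0\geq\tfrac n2\log e-\log(n+1).
\]
Letting $n\to\infty$ completes the proof of Theorem \ref{thm:half}.

\subsection{Uniquely Parsable Dictionaries}
Let $\D$ be uniquely parsable. McMillan's argument gives $\big(\sum_{w\in\D}P(w)\big)^h\leq h\,\ell_{\max}$ for all $h\ge1$, so $\sum_{w\in\D}P(w)\leq1$. Separate the segments with at most $m$ marks from the others. For $p\leq1/2$,
\[
\sum_{w\in\D}P(w)2^{\nu(w)}\leq2^m+M(2p)^{m+1}=:\Phi .
\]
Summing over all concatenations of at most $k$ segments gives $\E\,2^{\nu(X^{\ell_k})}\leq(k+1)\Phi^k$. By Jensen's inequality and Lemma \ref{lem:wald},
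\[
pL\leq\log\Phi=m+\log(1+2Mp^{m+1}).
\]
In Theorem \ref{thm:proper} we have $Mp^{m+1}=1/N$. Since $H\leq p\log(ed/p)$, it follows that $HL\leq\frac m{m+1}N+\mathcal O_m(\log N)$. This proves the theorem.

\section{Conclusion}
\label{sec:concl}
Properness can cost a constant fraction of the rate of a V-F length code. For memoryless sources with $H\geq M^{-\beta}$ and $\beta<1$, the Run Splitting code reduces the loss to a bounded number of bits per segment, with a decoder that is still a single table. For $\beta<1/2$, we characterized the price of universality of every class of such sources up to a constant. We also found the exact loss of a known binary source in the low-entropy limit. The exact constant for a fixed source remains open, as do the trade-off with the encoder's look-ahead and the extension to sources with memory.

\begin{appendices}
\section{Proof of Lemma \ref{lem:cells}}
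\label{app:cells}
At level $j$, the vector $(\sqrt{n_jP(x)})_{x\neq x_0}$ has squared norm $n_jp\in[N/j,2N/j)$. By (\ref{eq:level}), $j\leq N$. So there are at most $C(N/j)^{d/2}$ cells at level $j$. Conversely, for $2\leq j\leq\beta N$, every nonnegative vector with such a norm comes from a source with $x_0=0$ and $H\geq p\geq M^{-\beta}$. These vectors fill a volume of at least $c(N/j)^{d/2}$, so they meet at least that many unit cubes. Summing over $j$ gives the estimate for $K$.

Given a cell, pick a member $P_0$, put $\xi=1/n_j\leq2^{-j}$, and define
\[
Q(x)=(1-\xi)P_0(x)+\frac{\xi}{d+1}.
\]
Then $0$ is a most probable letter of $Q$, and $2^{-j}\leq q\leq3\cdot2^{-j}$. Hence $p/2\le q\le 3p$ for every $P$ in the cell. For a mark $x$, we have $|\sqrt{P(x)}-\sqrt{P_0(x)}|\leq\sqrt\xi$ and $|P_0(x)-Q(x)|\leq\xi$. Therefore $|\sqrt{P(x)}-\sqrt{Q(x)}|\leq2\sqrt\xi$. Since $Q(x)\geq\xi/(d+1)$,
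\[
P(x)\leq CQ(x)\qquad\text{and}\qquad(P(x)-Q(x))^2\leq C\xi\,Q(x).
\]
Both bounds extend to $x=0$, because the differences $P(x)-Q(x)$ sum to zero and $Q(0)\geq1/(d+1)$. Finally,
\[
D(P\|Q)\leq(\log e)\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\leq\frac C{n_j}\leq\frac{CH}N .
\]

\section{Proof of (\ref{eq:select})}
\label{app:select}
This is an overshoot estimate in the spirit of \cite{lorden}. The case $h=0$ is immediate. For $h\geq1$, let $\sigma=i_{h-1}+1$. We use only that $\sigma$ is a stopping time for the blocks and that $\Theta_h$ is determined by $B_0,\dots,B_\sigma$.

If $i_h=l>\sigma$, then $S_l\leq\Theta_h<S_l+t+\zeta_l$. On the event $\{l>\sigma\}$, both $S_l$ and $\Theta_h$ are determined by $B_0,\dots,B_{l-1}$, and $\zeta_l$ is independent of these blocks. Let $\zeta'$ be a copy of $\zeta_0$ independent of the source. Summing over $l$,
\[
\E\big[\zeta_{i_h}^3\mathbf 1\{i_h>\sigma\}\big]\leq\E\big[\zeta'^3\,\#\{l:\Theta_h-t-\zeta'<S_l\leq\Theta_h\}\big]\leq\E\big[\zeta'^3(2+\zeta')\big]\leq C .
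\]
The middle inequality holds because the points $S_l$ are at least $\max\{t,1\}$ apart.

On $\{i_h=\sigma\}$ we have $\eta_{i_h+1}=\eta_{\sigma+1}$, and $\eta_{\sigma+1}$ has the law of $\eta_0$. Together with the last display, this gives $\E\eta_{i_h+1}^3\leq C$ for every $h\geq0$. Finally, on $\{i_h=\sigma\}$ we have $\zeta_{i_h}=\eta_{i_{h-1}+1}+\eta_{i_h+1}$. So this event also contributes at most $C$ to $\E\zeta_{i_h}^3$.
\end{appendices}

\end{document}
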